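# How Accurate Can a Differentially Private Gaussian Sample Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) sampler turns $n$ draws from an unknown distribution into a synthetic draw whose law is within total variation distance $\alpha$ of the truth. For Gaussians, the dependence of $n$ on $\alpha$ is usually hidden in a polylogarithmic factor. We ask what it really is. Let $L=\ln(1/\alpha)$. For known covariance and bounded mean, with the other parameters fixed, the sample complexity is
$$\Theta\big((L^2/\ln L)^{1/3}\big),\qquad \Theta\big((L/\ln L)^{1/3}\big),\qquad \tilde\Theta\big(\log^*(1/\alpha)\big)$$
under pure, zero-concentrated and approximate DP respectively.

The results extend to multi-sampling as defined by Cheu and Nayak, where $m$ outputs must be exactly i.i.d. Under pure and zero-concentrated DP we determine the sample complexity up to universal constants, jointly in $m$, $\alpha$, the dimension $d$ and $\varepsilon\in[e^{-d},1]$, for means of norm at most $\sqrt d$. In particular, repeating a single-sampler is optimal under pure DP, whereas under zero-concentrated DP the cost at constant error is $\Theta(m+\sqrt{md}/\varepsilon)$.

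## 1 Introduction

Raskhodnikova et al. [RSSS21] observed that privately producing one sample from a distribution can be much cheaper than privately learning it. Gaussians are the leading example. Learning takes $\mathrm{poly}(1/\alpha)$ inputs, while the approximate DP samplers of Ghazi et al. [GHKM23] and Iverson et al. [IKM25] take $\mathrm{polylog}(1/\alpha)$.

Cheu and Nayak [CN24] compared three variants of DP on this problem. They obtained a dependence of $\sqrt{\log(1/\alpha)}$ under zero-concentrated DP (zCDP) and roughly $1/\alpha$ under pure DP. They also defined multi-sampling and asked whether $m$ Gaussian samples must cost $m$ times as much as one. Zare Moayedi et al. [ZYE26] showed that they need not under approximate DP, even for unknown covariance. Their bound again suppresses logarithms of $1/\alpha$.

None of this tells us what accuracy costs. For known covariance we are not aware of any lower bound that grows as $\alpha\to0$. A natural guess is that $\sqrt{\log(1/\alpha)}$ is necessary, since that is the clipping radius which leaves a Gaussian dataset untouched with probability $1-\alpha$. We show that this guess is too small for pure DP and too large for the other two variants.

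### 1.1 Our Results and Techniques

Throughout, $0<\varepsilon\le1$, $0<\alpha\le 1/100$ and $L=\ln(1/\alpha)$. The covariance is $I$. Unless stated otherwise the mean has norm at most $\sqrt d$, the scale to which [GHKM23, CN24] reduce. Define
$$n_{\rm p}:=m\left(\frac{d+\sqrt{dL}}{\varepsilon}+\Big(\frac{L^2}{\varepsilon^2\ln(e+\Lambda_{\rm p})}\Big)^{1/3}\right),\qquad \Lambda_{\rm p}:=\frac{\varepsilon\sqrt L}{d^{3/2}},$$
$$n_{\rm z}:=m+\frac{\sqrt{md}}{\varepsilon}+\Big(\frac{m^3L}{\varepsilon^2}\Big)^{1/4}+\Big(\frac{m^2L}{\varepsilon^2\ln(e+\Lambda_{\rm z})}\Big)^{1/3},\qquad \Lambda_{\rm z}:=\frac{\varepsilon\sqrt m\,L}{d^{3/2}}.$$

1. **Pure DP.** For $\varepsilon\ge e^{-d}$, weak $(m,\alpha)$-sampling has sample complexity $\Theta(n_{\rm p})$ (Theorems 8 and 15). The factor $m$ that Cheu and Nayak asked about is therefore unavoidable here.

2. **zCDP.** For $\varepsilon\ge e^{-d}$, the sample complexity is $\Theta(n_{\rm z})$ (Theorems 9 and 16), so that factor can be avoided. One algorithm gives both upper bounds. It clips far more often than an $\alpha$ fraction of the time. It then cancels the resulting bias by a small multiplicative change to its output density on typical datasets, which costs almost no privacy.

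3. **Approximate DP.** Even for unbounded means, $O(m)+\tilde O\big(\frac{\sqrt d}{\varepsilon}(\sqrt m+\log^*\frac1\alpha)\big)$ samples suffice (Theorem 11). When $\varepsilon\le 1/5$ and $\delta\le1/(50n^2)$, $\Omega(m+\log^*\frac1\alpha)$ samples are necessary, even for a scalar mean in $[-1,1]$ (Theorem 17).

4. **A recipe for lower bounds.** The probability of an output event is an entire function of the mean. A very accurate sampler must therefore stay accurate far outside the promised range of means, where privacy forbids it. If the outputs are exactly independent, this function grows as though there were only $n/m$ inputs.

All of these bounds hold for strong multi-sampling with $\alpha/m$ in place of $\alpha$ (Section 2.3). In our results, tildes hide factors polylogarithmic in $m,d,1/\varepsilon,1/\delta$ and $\log^*(1/\alpha)$. They never hide $\log(1/\alpha)$. Tables 1 and 2 show two special cases.

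| | pure DP | zCDP | approximate DP |
|---|---|---|---|
| Earlier | $\tilde O(1/\alpha)$ [CN24] | $O(L^{1/2})$ [CN24] | $\tilde O(L^{1/2})$ [GHKM23] |
| This work | $\Theta((L^2/\ln L)^{1/3})$ | $\Theta((L/\ln L)^{1/3})$ | $\tilde\Theta(\log^*(1/\alpha))$ |

*Table 1: Single-sampling for fixed $d$, fixed $\varepsilon\le1/5$ and any fixed bound $R\geq1$ on the mean. The last column takes $\delta=1/(50n^2)$.*

| | pure DP | zCDP | approximate DP |
|---|---|---|---|
| Earlier | $\tilde O(md^{3/2}/\varepsilon)$ [CN24] | $\tilde O(m\sqrt d/\varepsilon)$ [CN24] | $\tilde O(m\sqrt d/\varepsilon)$ [CN24], $\tilde O(m+d\sqrt m/\varepsilon)$ [ZYE26] |
| This work | $\Theta(md/\varepsilon)$ | $\Theta(m+\sqrt{md}/\varepsilon)$ | $O(m)+\tilde O(\sqrt{md}/\varepsilon)$ |

*Table 2: Weak multi-sampling for $\alpha=1/100$ and $\varepsilon\geq e^{-d}$.*

Several ingredients come from earlier work. Kamath et al. [KMR+23] used analyticity in the mean to rule out unbiased pure DP estimators, and our recipe is a quantitative form of that idea. Resampling given a sufficient statistic appears in [AGH+24, ZYE26]. Correcting a private sampler conditionally on that statistic is due to [ZYE26]. Section 4 uses their mixture correction and their independent erasures. That correction spends $\delta$, so Section 3 needs a different one. Bias reduction with Hermite polynomials is classical in statistics [CL11]. Gaussians restricted to a ball have been used for pure DP before, for example in [QG26]. The last step of Theorem 17 adapts the random-prefix construction of Bun et al. [BNSV15].

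### 1.2 Open Questions

- Our samplers are specified by their output distributions, and we make no claim about running time. Can the same bounds be attained efficiently?
- Under approximate DP our bounds nearly match only for fixed $d$ and $\varepsilon$. Must $\sqrt d$ multiply $\log^*(1/\alpha)$?
- What is the dependence on $\alpha$ when the covariance is unknown?

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathrm{clip}_r$ for projection onto the centered ball of radius $r$, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes a sufficiently large universal constant, and $\lesssim,\gtrsim$ hide universal constants.

Let $\omega(\Lambda):=1+(\Lambda/\ln(e+\Lambda))^{1/3}$. Up to constants, $\omega(\Lambda)$ is the least $w\ge1$ with $w^3\ln(2w)\gtrsim\Lambda$. In this notation,
$$n_{\rm p}=\frac m\varepsilon\Big(d+\sqrt{dL}\;\omega(\Lambda_{\rm p})\Big),\qquad n_{\rm z}=m+\Big(\frac{m^3L}{\varepsilon^2}\Big)^{1/4}+\frac{\sqrt{md}}{\varepsilon}\,\omega(\Lambda_{\rm z}).\tag{1}$$

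### 2.1 Measuring Closeness of Distributions

Error is measured in total variation (TV) distance. The Rényi divergence of order $\lambda>1$ is $D_\lambda(p\|q)=\frac1{\lambda-1}\ln\int p^\lambda q^{1-\lambda}$. It is nondecreasing in $\lambda$, at least the KL divergence, additive over products and jointly quasi-convex.

### 2.2 Differential Privacy

Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all neighbors and all events. The case $\delta=0$ is *pure $\varepsilon$-DP*. The algorithm is *$\frac{\varepsilon^2}2$-zCDP* if $D_\lambda(M(x)\|M(x'))\le\lambda\varepsilon^2/2$ for all neighbors and all $\lambda>1$.

By group privacy, the last two guarantees hold for arbitrary pairs of datasets with $n\varepsilon$ in place of $\varepsilon$ [BS16]. We also use composition and the Gaussian mechanism [DR14].

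An *interior point* of a dataset in $[U]^n$ is a value between its minimum and its maximum.

**Theorem 1** ([CLN+23], as stated in [NTY25, Theorem 8]). *There is an $(\varepsilon,\delta)$-DP algorithm that finds an interior point with probability $1-\beta$ whenever $n\ge\frac C\varepsilon\log^*U\cdot\log^2\frac{\log^*U}{\beta\delta}$.*

**Theorem 2** ([BNSV15, Theorem 3.2]). *If a $(\frac15,\frac1{50n^2})$-DP algorithm finds an interior point of every dataset in $[U]^n$ with probability at least $3/4$, then $\log^*U\le Cn$.*

### 2.3 Definitions of Sampling Tasks

Let $N^d(\le R,I)$ be the family of distributions $N(\mu,I)$ on $\mathbb R^d$ with $|\mu|\le R$.

**Definition** ([CN24]). An algorithm is a *weak $(m,\alpha)$-sampler* for this family if, on $n$ independent draws from any member $N(\mu,I)$, its output has law exactly $Q_\mu^{\otimes m}$ for some $Q_\mu$ with $\mathrm{TV}(Q_\mu,N(\mu,I))\le\alpha$. It is *strong* if $\mathrm{TV}(Q_\mu^{\otimes m},N(\mu,I)^{\otimes m})\le\alpha$. *Single-sampling* is the case $m=1$.

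It suffices to study weak sampling, by two reductions from [CN24]. A weak $(m,\alpha/m)$-sampler is a strong $(m,\alpha)$-sampler. Conversely, $\mathrm{TV}(P^{\otimes m},Q^{\otimes m})\ge c\min(1,\sqrt m\,\mathrm{TV}(P,Q))$ for a universal $c>1/100$ [Kon24]. So a strong $(m,\alpha)$-sampler is a weak $(m,\alpha')$-sampler with $\alpha'\le\alpha$ and $\ln(1/\alpha')\gtrsim\ln(m/\alpha)$.

A sampler for $N^{d'}(\le R',I)$ gives one for $N^d(\le R,I)$ whenever $d\le d'$ and $R\le R'$: pad the records with fresh standard normal coordinates. This gives Table 1 for every fixed $R\ge1$. It also shows that for $\varepsilon<e^{-d}$ our upper bounds hold with $d$ replaced by $\lceil\ln(1/\varepsilon)\rceil$.

### 2.4 Gaussian Residuals

For $G\sim N(0,I)$ we have $\mathbb E e^{3|G|^2/8}=2^d$, and hence
$$\Pr[|G|>r]\le\mathbb E\big[e^{|G|^2/8}\mathbf 1\{|G|>r\}\big]\le2^de^{-r^2/4}.\tag{2}$$

A dataset $x$ has mean $\bar x$ and *residuals* $x_i-\bar x$. We write $x+t$ for the dataset with every record shifted by $t$. If $X\sim N(\mu,I)^{\otimes n}$, its residual vector $Z$ is independent of $\bar X$, and the law of $Z$ does not depend on $\mu$. Given a radius $r$, put
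$$\Gamma(x):=\sum_i\big(|x_i-\bar x|^2-r^2\big)_+,\qquad \eta:=n2^de^{-r^2/4}.$$

**Lemma 3.** *If $\eta\le1$, then $\Pr[\Gamma(Z)>0]\le\eta$ and $\mathbb E[e^{\Gamma(Z)/8}\mathbf 1\{\Gamma(Z)>0\}]\le3\eta$.*

*Proof.* Each $Z_i$ has law $N(0,(1-1/n)I)$, so the first claim follows from (2). Now let $Z$ be the residuals of independent standard Gaussians $G_1,\dots,G_n$, so that $\mathbb E[G_i\mid Z]=Z_i$. The function $z\mapsto\exp(\frac18\sum_i(|z_i|^2-r^2)_+)$ is convex. Jensen's inequality and (2) give $\mathbb Ee^{\Gamma(Z)/8}\le(1+\eta/n)^n\le1+2\eta$. Subtract $\Pr[\Gamma(Z)=0]\ge1-\eta$. ∎

## 3 Sampling Algorithms under Pure DP and zCDP

In this section $n=km$ for an integer $k$, and $r,B$ are radii satisfying
$$r\ge C\Big(R+\sqrt{d+\ln(n/\varepsilon)}\Big),\qquad r\le B\le kr/C.\tag{3}$$
In particular $k\ge C$ and $\eta\le\varepsilon^2/72$. Let $\sigma^2=1-1/k$.

Without privacy, we could average $k$ records to get $T\sim N(\mu,I/k)$ and output a draw from $N(T,\sigma^2I)$. We first modify this rule so that it almost ignores large values of $T$. We then implement $m$ independent copies of the modified rule privately and exactly.

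### 3.1 Building-block: Gaussians Restricted to a Ball

Let $p_t$ be the density of $N(t,\sigma^2I)$ conditioned on the fixed ball $\{|y|\le B\}$.

**Lemma 4.** *For all $t,t'$, all $|y|\le B$ and all $\lambda>1$,*
$$|\ln p_t(y)-\ln p_{t'}(y)|\le4B|t-t'|,\qquad D_\lambda(p_t\|p_{t'})\le\lambda|t-t'|^2.$$

*Proof.* The gradient of $\ln p_t(y)$ in $t$ is $(y-\mathbb E_{p_t}Y)/\sigma^2$, which has norm at most $4B$.

The $p_t$ form an exponential family with natural parameter $\xi=t/\sigma^2$. The Hessian of its log-partition function $A$ is the covariance of a Gaussian conditioned on a convex set, which is at most $\sigma^2I$ [BL76]. With $v=(t-t')/\sigma^2$, Taylor's theorem gives
$$(\lambda-1)D_\lambda=A(\xi+(\lambda-1)v)-A(\xi)+(\lambda-1)\big(A(\xi-v)-A(\xi)\big)\le\tfrac12\lambda(\lambda-1)\sigma^2|v|^2 .$$
Finally, $\sigma^2\ge 1/2$. ∎

### 3.2 Building-block: The Folded Mean

Let $\psi:=2\,\mathrm{clip}_r-\mathrm{clip}_{2r}$. This map is the identity for $|t|\le r$, equals $(2r/|t|-1)t$ for $r\le|t|\le2r$, and vanishes beyond. Its Jacobian is symmetric with eigenvalues in $[-1,1]$, so it is 1-Lipschitz. The *folded mean* of a dataset is
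$$\theta(x):=\psi\Big(\frac1n\sum_i\mathrm{clip}_{4r}(x_i)\Big).$$

**Lemma 5.** *Neighbors satisfy $|\theta(x)-\theta(x')|\le8r/n$. Every dataset satisfies $|\theta(x)-\psi(\bar x)|\le\Gamma(x)/(2rn)$.*

*Proof.* The first claim is immediate. For the second, let $c$ be the clipped mean and let $\Delta=\frac1n\sum_i(|x_i-\bar x|-r)_+$. Then $\Delta\le\Gamma(x)/(2rn)$.

If $|\bar x|\le3r$, clipping moves $x_i$ by at most $(|x_i-\bar x|-r)_+$. So $|\psi(c)-\psi(\bar x)|\le|c-\bar x|\le\Delta$.

If $|\bar x|>3r$, then $\psi(\bar x)=0$. Clipping is 1-Lipschitz, so $|c-\mathrm{clip}_{4r}(\bar x)|\le r+\Delta$. Hence $|c|\ge2r-\Delta$ and $|\psi(c)|\le\Delta$. ∎

Drawing from $p_{\psi(T)}$ in place of $p_T$ introduces an error of at most $e^{-\Omega(kr^2)}$. A tiny perturbation improves the exponent by a factor of $\ln(r/R)$, which we need in order to match our lower bounds. The proof is in Appendix A.

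**Lemma 6.** *There are probability densities $\kappa_t$ on $\{|y|\le B\}$, indexed by $t\in\mathbb R^d$, with the following properties.*

1. *$|\kappa_t(y)/p_{\psi(t)}(y)-1|\le e^{-kr^2/20}$ for all $t,y$.*
2. *If $|\mu|\le R$ and $T\sim N(\mu,I/k)$, then $Q_\mu:=\mathbb E\kappa_T$ is within TV distance $e^{-B^2/8}+(R/r)^{kr^2/200}$ of $N(\mu,I)$.*

### 3.3 The Corrected Multi-Sampler

Let $W_1,\dots,W_m$ be the residuals of $m$ independent draws from $N(0,I/k)$. Define the following probability densities in $y=(y_1,\dots,y_m)$:
$$M_0(y\mid x)=\mathbb E_W\prod_jp_{\theta(x+W_j)}(y_j),\qquad \bar M_0(y\mid t)=\mathbb E_Z\,M_0(y\mid Z+t),$$
$$K(y\mid t)=\mathbb E_W\prod_j\kappa_{t+W_j}(y_j).$$
Here $M_0$ is a private sampler. On Gaussian data with empirical mean $t$ it produces $\bar M_0(\cdot\mid t)$, whereas we want $K(\cdot\mid t)$. We add the difference back on typical datasets.

> **Algorithm 1: Corrected multi-sampler**
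>
> **Parameters:** $k,m,R,r,B$. **Input:** $x_1,\dots,x_n\in\mathbb R^d$. **Output:** $y_1,\dots,y_m$.
>
> If $\Gamma(x)>0$, draw $y$ from $M(y\mid x):=M_0(y\mid x)$.
>
> If $\Gamma(x)=0$, draw $y$ from $M(y\mid x):=M_0(y\mid x)+\dfrac{K(y\mid\bar x)-\bar M_0(y\mid\bar x)}{\Pr[\Gamma(Z)=0]}$.

**Theorem 7.** *Assume (3). Algorithm 1 is well defined and is a weak $\big(m,\,e^{-B^2/8}+(R/r)^{kr^2/200}\big)$-sampler for $N^d(\le R,I)$. It is $\varepsilon$-DP if $Br\le\varepsilon k/64$, and it is $\frac{\varepsilon^2}2$-zCDP if $r\le\varepsilon n/(23\sqrt m)$.*

*Proof.* We first show that the correction is small. Let $K_0(y\mid t)=\mathbb E_W\prod_jp_{\psi(t+W_j)}(y_j)$. Shifting a dataset does not change $\Gamma$, so Lemmas 4 and 5 give
$$\Big|\ln\frac{M_0(y\mid x)}{K_0(y\mid\bar x)}\Big|\le4Bm\cdot\frac{\Gamma(x)}{2rn}\le\frac{\Gamma(x)}8 .$$
Thus $M_0(\cdot\mid x)=K_0(\cdot\mid\bar x)$ when $\Gamma(x)=0$, and Lemma 3 gives $|\bar M_0/K_0-1|\le3\eta$. Lemma 6(1) gives $|K/K_0-1|\le2me^{-kr^2/20}\le\eta$. Hence $|M/M_0-1|\le4\eta/(1-\eta)$, and for all $x,y$,
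$$\Big|\ln\frac{M(y\mid x)}{M_0(y\mid x)}\Big|\le6\eta\le\frac{\varepsilon^2}{12}.\tag{4}$$
The correction integrates to zero, so $M(\cdot\mid x)$ is a probability density.

Next we prove privacy. For fixed $W$, replacing a record moves each $\theta(x+W_j)$ by at most $8r/n$. By Lemma 4, $M_0$ is $(32Br/k)$-DP. Together with (4), this proves the claim for pure DP.

Under the zCDP hypothesis, Lemma 4 gives $D_\lambda(M_0(x)\|M_0(x'))\le64\lambda mr^2/n^2\le\lambda\varepsilon^2/8$. For $\lambda\ge2$, (4) then implies
$$D_\lambda(M(x)\|M(x'))\le\frac{\lambda\varepsilon^2}8+\frac{2\lambda-1}{\lambda-1}\cdot\frac{\varepsilon^2}{12}\le\frac{\lambda\varepsilon^2}4.$$
For $1<\lambda<2$ we use $D_\lambda\le D_2\le\varepsilon^2/2$.

For accuracy, let $X\sim N(\mu,I)^{\otimes n}$. The residuals are independent of $\bar X$, so $\mathbb E[M(y\mid X)\mid\bar X]=K(y\mid\bar X)$. Since $\bar X\sim N(\mu,I/(km))$, the vectors $\bar X+W_j$ are i.i.d. $N(\mu,I/k)$. The output law is therefore exactly $Q_\mu^{\otimes m}$, and Lemma 6(2) applies. ∎

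### 3.4 Pure Differential Privacy

**Theorem 8.** *For $\varepsilon\ge e^{-d}$, there is an $\varepsilon$-DP weak $(m,\alpha)$-sampler for $N^d(\le\sqrt d,I)$ with sample complexity $O(n_{\rm p})$.*

*Proof.* Running a single-sampler on $m$ disjoint batches reduces the claim to $m=1$. Let $w=\omega(\Lambda_{\rm p})$, let $C'$ be a constant much larger than $C$, and set
$$r=C'w\sqrt d,\qquad B=\max(r,4\sqrt L),\qquad n=k=\lceil64Br/\varepsilon\rceil .$$
We have $\sqrt L=\Lambda_{\rm p}d^{3/2}/\varepsilon\lesssim r^4/\varepsilon$, so $\ln(n/\varepsilon)\le6\ln r+3d+O(1)$. Thus (3) holds for large $C'$, and Theorem 7 gives $\varepsilon$-DP.

Moreover $B^2\ge16L$, and
$$kr^2\ln(r/R)\ge256\,(C'w)^3\ln(C'w)\,L/\Lambda_{\rm p}\ge400L .$$
So the error is at most $2e^{-2L}\le\alpha$.

Finally, $w\sqrt d\le\sqrt d+L^{1/6}$ gives $r^2\lesssim d+\sqrt{dL}$. Hence $n\lesssim(r^2+r\sqrt L)/\varepsilon\lesssim n_{\rm p}$ by (1). ∎

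### 3.5 Zero-Concentrated DP

**Theorem 9.** *For $\varepsilon\ge e^{-d}$, there is an $\frac{\varepsilon^2}2$-zCDP weak $(m,\alpha)$-sampler for $N^d(\le\sqrt d,I)$ with sample complexity $O(n_{\rm z})$.*

*Proof.* Set $k=\lceil C'n_{\rm z}/m\rceil$, $r=\varepsilon n/(23\sqrt m)$ and $B=kr/C$. By (1), $r/R\ge C'\omega(\Lambda_{\rm z})/23$. Since $m\le n$ we have $r\ge\varepsilon\sqrt n/23$, so $\ln(n/\varepsilon)\le2\ln(23r)+3d$. Thus (3) holds for large $C'$. Also
$$B^2=\frac{\varepsilon^2n^4}{(23C)^2m^3}\ge16L,\qquad kr^2\ln\frac rR=\frac{23L}{\Lambda_{\rm z}}\Big(\frac rR\Big)^3\ln\frac rR\ge400L .$$
Theorem 7 completes the proof. ∎

## 4 A Sampling Algorithm under Approximate DP

Algorithm 1 pays polynomially for the range of empirical means that it handles. Under approximate DP we can instead search for the data. We use bins so wide that a Gaussian dataset essentially never meets three of them, and we pay only the iterated logarithm of their width.

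### 4.1 Building-block: Locating the Data

Fix an integer $\ell\ge4$. Call an answer $c\in\mathbb R^d$ *valid* for $x$ if
$$|c-\bar x|\le\sqrt d+2\Big(\frac1n\sum_i|x_i-\bar x|^2\Big)^{1/2}.$$
Call the answer $\bot$ valid if $\max_i|x_i-\bar x|>\ell/2$.

**Lemma 10.** *There is an $(\varepsilon,\delta)$-DP algorithm $\mathsf{Locate}$ that returns a valid answer with probability at least $1-\delta$ on every dataset, provided $n\ge\frac{\sqrt d\,\log^*\ell}{\varepsilon}\,\mathrm{polylog}\big(\frac{d\log^*\ell}{\varepsilon\delta}\big)$.*

The proof is in Appendix B.

### 4.2 Multi-Sampling with Unbounded Mean

The failure probability of $\mathsf{Locate}$ may be far larger than $\alpha$. However, failures can be detected, so we can repair them non-privately and charge them to $\delta$. Set
$$\delta'=\delta/20,\qquad\beta=\min(\alpha^m,\delta'),\qquad\sigma^2=1/m-1/n,$$
$$\tau^2=4\big(d+\ln\tfrac1{\delta'}\big),\qquad r^2=C\big(d+\ln\tfrac n{\delta'}\big),\qquad\ell=\Big\lceil4\sqrt{d+\ln(n/\beta)}\Big\rceil .$$
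Let $K_t$ be the distribution that gives $\bot$ with probability $\beta$ and a draw from $N(t,\sigma^2I)$ otherwise. Let $S_x$ be the sub-probability law of a value $V$ that is kept in Step 2 below, and let $\bar S_t=\mathbb E_ZS_{Z+t}$.

> **Algorithm 2: Approximate DP multi-sampler**
>
> **Parameters:** $\varepsilon,\delta,\alpha,m$. **Input:** $x_1,\dots,x_n\in\mathbb R^d$. **Output:** $y_1,\dots,y_m$.
>
> 1. Run $\mathsf{Locate}$ with parameters $(\varepsilon/2,\delta')$ to get $c$, and draw $G\sim N(0,I)$. If $c=\bot$, set $V=\bot$. Otherwise set $V=c+\frac1n\sum_i\mathrm{clip}_{4r}(x_i-c)+\sigma G$.
> 2. If $c$ is valid and $|G|\le\tau$, keep $V$ with probability $1-2\delta'$. In all remaining cases, redraw $V$ from the normalization of $K_{\bar x}-\bar S_{\bar x}$.
> 3. If $V=\bot$, return $m$ zero vectors. Otherwise, form $y_1,\dots,y_m$ by adding to $V$ the residuals of $m$ fresh standard Gaussians. Draw $b\in\{0,1\}^m$ from $\mathrm{Ber}(\alpha)^{\otimes m}$ with mass $\beta$ removed from $(1,\dots,1)$ and the rest renormalized. Set $y_j=0$ wherever $b_j=1$, and return $y$.

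**Theorem 11.** *For $\delta\in(0,1)$, Algorithm 2 is an $(\varepsilon,\delta)$-DP weak $(m,\alpha)$-sampler for $N^d(\le\infty,I)$ with sample complexity*
$$O(m)+\tilde O\Big(\frac{\sqrt d}\varepsilon\big(\sqrt m+\log^*\tfrac1\alpha\big)\Big).$$

*Proof.* Take $n\ge73m$ and $n\ge Cr\sqrt{m\ln(1/\delta')}/\varepsilon$, with $n$ also large enough for Lemma 10. The stated sample size suffices because $\log^*\ell\le\log^*(1/\alpha)+\log^*(nd/\delta)+O(1)$.

We begin with privacy. Given $c$, the clipped mean has sensitivity $8r/n$, and $\sigma^2\ge1/(2m)$. So Step 1 is $(\varepsilon,2\delta')$-DP. By Lemma 10 and (2), Step 2 redraws with probability at most $4\delta'$ on every input. This raises the additive privacy parameter to at most $2\delta'+4(1+e^\varepsilon)\delta'\le\delta$. Step 3 is post-processing.

Next we show that $\bar S_t\le K_t$ as measures, so that Step 2 is well defined. At $\bot$, validity and (2) give $\bar S_t(\bot)\le n2^de^{-\ell^2/16}\le\beta$.

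Now fix $x$ and a valid $c\in\mathbb R^d$. Write $V=\bar x+\Delta+\sigma G$ and $\Gamma=\Gamma(x)$. Validity gives $|c-\bar x|\le3r+2\sqrt{\Gamma/n}$. So clipping moves $x_i$ by at most $(|x_i-\bar x|-r)_++2\sqrt{\Gamma/n}$. By Cauchy–Schwarz, $|\Delta|\le3\sqrt{\Gamma/n}$, and therefore
$$\frac{|\Delta|^2}{\sigma^2}\le\frac{9\Gamma}{n/m-1}\le\frac\Gamma8 .$$
At points with $|G|\le\tau$, the ratio of the density of $V$ to that of $N(\bar x,\sigma^2I)$ is
$$\exp\Big(\frac{\langle G,\Delta\rangle}\sigma+\frac{|\Delta|^2}{2\sigma^2}\Big)\le e^{\tau^2/2+\Gamma/8},$$
and this ratio equals 1 if $\Gamma=0$. Average over $c$ and the residuals using Lemma 3. On $\mathbb R^d$, the density of $\bar S_t$ relative to $N(t,\sigma^2I)$ is at most
$$(1-2\delta')\big(1+3\eta e^{\tau^2/2}\big)\le(1-2\delta')(1+\delta')\le1-\beta ,$$
where the first inequality uses the choice of $r$. Thus $\bar S_t\le K_t$.

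For accuracy, condition on $\bar X=t$. After Step 2, $V$ has law $\bar S_t+(K_t-\bar S_t)=K_t$. Unconditionally, $V$ is $\bot$ with probability $\beta$ and is $N(\mu,I/m)$ otherwise. In Step 3, the event $V=\bot$ restores exactly the mass removed from $(1,\dots,1)$. The outputs are therefore i.i.d., each equal to $0$ with probability $\alpha$ and drawn from $N(\mu,I)$ otherwise. ∎

## 5 Lower Bounds for Multi-Sampling

### 5.1 A Generic Recipe

Let $M$ be a weak $(m,\alpha)$-sampler for $N^d(\le R,I)$ with $R\ge1$ and $n$ inputs. Put $k=n/m$, which need not be an integer. For *every* real $u$, let $Q_u$ be the law of the first output when the data come from $N(ue_1,I)$. Given an event $E\subseteq\mathbb R^d$, write
$$q(u)=Q_u(E),\qquad g(u)=N(ue_1,I)(E).$$

**Lemma 12.** *For every real $u$, the output law is $Q_u^{\otimes m}$. The function $q$ extends to an entire function with $|q(u+iv)|\le q(u)e^{kv^2/2}$. Unless $q\equiv0$, the function $\ln q(u)+ku^2/2$ is convex. The last two claims also hold for $g$, with $1$ in place of $k$.*

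*Proof.* For an output event $A$ let $f(x)=\Pr[M(x)\in A]$. Let $X\sim N(0,I)^{\otimes n}$, and let $S$ be the sum of the first coordinates of its records. The probability of $A$ at mean $ue_1$ is the value at $z=u$ of the entire function
$$F_A(z)=\mathbb E\big[f(X)e^{zS-nz^2/2}\big].$$
From this formula, $|F_A(u+iv)|\le F_A(u)e^{nv^2/2}$, and $F_A(u)e^{nu^2/2}$ is log-convex.

The identity $F_{E_1\times\dots\times E_m}(u)=\prod_jQ_u(E_j)$ holds on $[-R,R]$. Both sides extend to entire functions, so it holds everywhere. This proves the first claim, and it shows that $F_{E^m}=q^m$ on $\mathbb C$. Taking $m$-th roots proves the other two. For $g$, use the sampler that returns its only input. ∎

Group privacy bounds the divergence between the output laws at any two means. Let $Q,Q'$ be the output marginals at two means, each lying in the promised ball or on the first axis. Both output laws are products, so
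$$Q(E)\le e^{a}Q'(E)\quad\text{under pure DP, where }a:=\varepsilon k,\tag{5}$$
$$D_\lambda(Q\|Q')\le\lambda s^2/2\quad\text{under zCDP, where }s:=\varepsilon n/\sqrt m.\tag{6}$$

**Remark.** Either inequality bounds $\mathrm{KL}(Q_u\|Q_0)$ uniformly in $u$, whereas accuracy for all $u$ would force it to diverge. So pure DP and zCDP samplers need a bound on the mean, and the unbounded-mean statements for these two variants in [CN24] cannot hold as written. Our tables quote the bounded-mean versions.

The next lemma says that an error far from the origin forces an error near it.

**Lemma 13.** *Let $F$ be entire and real on $\mathbb R$, let $r\ge R$ and let $H\ge1$. Suppose that $|F(z)|\le e^H$ for $|z|\le4r$, and that $|F(u)|\ge e^{-H}$ for some $u\in[-r,r]$. Then $\max_{[-R,R]}|F|\ge(2r/R)^{-9H}$.*

*Proof.* Call this maximum $\zeta$. Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $D=\lceil5H\rceil$. Cauchy's estimates give $|F(z)-P(z)|\le e^H(|z|/4r)^D$ for $|z|\le r$. By the extremal property of Chebyshev polynomials, $|P(u)|\le(2r/R)^D\max_{[-R,R]}|P|$. Hence
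$$e^{-H}\le(2r/R)^D\big(\zeta+e^H(R/4r)^D\big)+e^H4^{-D}\le(2r/R)^D\zeta+2e^H2^{-D}.$$
The last term is at most $e^{-H}/2$. Now use $D\le6H$ and $2e^H\le2^{3H}$. ∎

We also need bounds that hold at constant error.

**Lemma 14.** *We have $k\ge1/2$. If $R=\sqrt d$, then $a\ge d/6$ under pure DP and $s^2\ge d/3$ under zCDP.*

*Proof.* Let $E$ be the event that the first coordinate is nonnegative. Convexity in Lemma 12 and $\alpha\le0.01$ give
$$e^{-k}\le\frac{q(1)q(-1)}{q(0)^2}\le\frac{0.852\cdot0.169}{0.49^2}<e^{-1/2}.$$

Now let $\mu$ be uniform on $\{\pm1\}^d$ and let $Y\sim Q_\mu$. The sign of $Y_j$ differs from $\mu_j$ with probability at most $0.17$. By Fano's inequality,
$$d/6\le\sum_jI(\mu_j;Y_j)\le I(\mu;Y)\le\max_\mu\mathrm{KL}(Q_\mu\|Q_0).$$
The right side is at most $a$ by (5), or at most $s^2/2$ by (6). ∎

For $L<30$ we have $n_{\rm p}\lesssim md/\varepsilon$ and, by the AM–GM inequality, $n_{\rm z}\lesssim m+\sqrt{md}/\varepsilon$. Lemma 14 then already proves the next two theorems, so their proofs assume $L\ge30$.

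Both proofs use the *tail event* that the first coordinate is at least $\sqrt L$. For this event $g(u)=\Phi(u-\sqrt L)$. The function $\ln g$ is concave, and the Mills ratio bounds put its slope at $0$ in $[\sqrt L,\sqrt L+1]$. It follows that
$$g(0)\ge e^{-0.6L},\qquad g(u)\le g(0)e^{u\sqrt L}\ \ (u\le0),\qquad g(u)\le g(0)e^{2|u|\sqrt L}\ \ (u\in\mathbb R).\tag{7}$$
In particular $|q-g|\le e^{-0.4L}g(0)$ on $[-R,R]$, and $q(0)/g(0)\in[\frac12,2]$.

### 5.2 Lower Bound under Pure DP

**Theorem 15.** *Every $\varepsilon$-DP weak $(m,\alpha)$-sampler for $N^d(\le\sqrt d,I)$ has $n=\Omega(n_{\rm p})$.*

*Proof.* By (1) and Lemma 14, it suffices to show $a\gtrsim\sqrt{dL}\,\omega(\Lambda_{\rm p})$. Use the tail event, and set $F=(q-g)/g(0)$ and $r=(a+2)/\sqrt L$. By (5) and (7),
$$F(-r)\ge e^{-a}/2-e^{-a-2}\ge e^{-a-2}.$$

Suppose $r\le R$. Then $a+2\ge0.4L$. With Lemma 14 this gives $a\gtrsim d+L\gtrsim\sqrt{dL}\,\omega(\Lambda_{\rm p})$.

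Suppose instead that $w:=r/R>1$. For $|z|\le4r$, Lemma 12, (5) and (7) give
$$|F(z)|\le2e^{a+8kr^2}+e^{8(a+2)+8r^2}\le e^{60kr^2},$$
where we used $a\le k$, $k\ge1/2$ and $r\ge1$. Lemma 13 with $H=60kr^2$ yields $L\lesssim kr^2\ln(2w)$. Substituting $k\le r\sqrt L/\varepsilon$ gives $w^3\ln(2w)\gtrsim\Lambda_{\rm p}$, so $w\gtrsim\omega(\Lambda_{\rm p})$. Finally, $a=r\sqrt L-2\ge w\sqrt{dL}/2$. ∎

### 5.3 Lower Bound under zCDP

**Theorem 16.** *Every $\frac{\varepsilon^2}2$-zCDP weak $(m,\alpha)$-sampler for $N^d(\le\sqrt d,I)$ has $n=\Omega(n_{\rm z})$.*

*Proof.* We bound $n$ from below by each of the three terms in (1). Lemma 14 gives $n\ge m/2$.

For the second term, we show that $L\le192k^2s^2$, which equals $192\varepsilon^2n^4/m^3$. If $\sqrt L<8k$, this follows from $s^2\ge1/3$. Otherwise use the tail event. By (7), $q(-1)\le2g(0)e^{-\sqrt L}$. So the convex function $\varphi(u)=\ln q(u)+ku^2/2$ satisfies
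$$\varphi(0)-\varphi(-1)\ge\sqrt L-\ln4-k/2\ge\sqrt L/2 .$$
At $u=\sqrt L/(2k)$, convexity gives $\ln(q(u)/q(0))\ge u\sqrt L/2-ku^2/2=L/(8k)$. Apply (6) with $\lambda=16k$, using $q(0)\ge e^{-L}$:
$$128k^2s^2\ge(\lambda-1)D_\lambda(Q_u\|Q_0)\ge\ln\big(q(u)^\lambda q(0)^{1-\lambda}\big)\ge2L-L=L.$$

For the third term, let $E$ be the event that the first coordinate is nonnegative. Set $F=q-g$ and $r=4s$, so that $r\ge R$ by Lemma 14. By (6) with $\lambda=2$, we have $q(-r)\ge q(0)^2e^{-s^2}\ge0.24e^{-s^2}$. On the other hand, $g(-r)\le\frac12e^{-8s^2}\le0.05e^{-s^2}$. So $F(-r)\ge e^{-s^2-2}$.

For $|z|\le4r$, Lemma 12 gives $|F(z)|\le e^{8kr^2}+e^{8r^2}\le e^{20kr^2}$. Lemma 13 yields $L\lesssim kr^2\ln(2w)$, where $w=r/R$. Substituting $k=r/(4\varepsilon\sqrt m)$ gives $w^3\ln(2w)\gtrsim\Lambda_{\rm z}$. Therefore $n=w\sqrt{md}/(4\varepsilon)\gtrsim\omega(\Lambda_{\rm z})\sqrt{md}/\varepsilon$. ∎

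### 5.4 Lower Bound under Approximate DP

Some restriction on $\delta$ is needed, because releasing a random record is exact and $(0,1/n)$-DP.

**Theorem 17.** *Let $\varepsilon\le1/5$ and $\delta\le1/(50n^2)$. Every $(\varepsilon,\delta)$-DP weak $(m,\alpha)$-sampler for $N^d(\le1,I)$ has $n=\Omega(m+\log^*(1/\alpha))$.*

*Proof.* Lemma 14 gives $n\ge m/2$. For the other term we may assume $m=d=1$, by padding the inputs and keeping one coordinate of one output. Let $U$ be the least integer with $\log^*U>Cn$, where $C$ is the constant of Theorem 2. Put $b=100n$ and $r=2b^U$. We claim that
$$L\le81nr^2\ln(2r).$$
This implies $\log^*(1/\alpha)\le\log^*U+O(1)=O(n)$, as required.

Suppose the claim fails. For any event, Lemma 12 gives $|q(z)-g(z)|\le e^{9nr^2}$ on $|z|\le4r$. The contrapositive of Lemma 13 then shows that
$$\mathrm{TV}(Q_u,N(u,1))\le e^{-9nr^2}\quad\text{for all }|u|\le r.\tag{8}$$

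We use $M$ to find an interior point of any $j_1,\dots,j_n\in[U]$.

1. Draw $\xi_0,\dots,\xi_U$ independently, with $\xi_l$ uniform on $[0,b^l]$. Let $v_j=\sum_{l\ge j}\xi_l$.
2. Run $M$ on the records $v_{j_i}+G_i$, where the $G_i$ are independent standard normals. Call the result $Y$.
3. Return the integer nearest to $1+\log_b|Y-v_0|$, clamped to $[U]$.

For fixed $\xi$ and $G$, neighbors are mapped to neighbors, so this algorithm is $(\varepsilon,\delta)$-DP. Let $j^-$ and $j^+$ be the smallest and largest inputs. The algorithm succeeds if
$$b^{j^--3/2}<|Y-v_0|<b^{j^+-1/2}.$$

The summand $\xi_{j^--1}$ of $v_0$ is independent of $Y$ and the other summands taken together. So the left inequality fails with probability at most $2/\sqrt b\le0.2$.

For the right inequality, condition on $\xi$ and put $w=2b^{j^+-1}\in[2,r]$. Then $0\le v_0\le r$, and $|v_{j_i}-v_0|\le w$ for all $i$. Let $A$ be the event $|Y-v_0|>3\sqrt n\,w$. If the records were i.i.d. $N(v_0,1)$, then by (8) the event $A$ would have probability at most $3e^{-4.5nw^2}$. The likelihood ratio of the actual records to such records has second moment at most $e^{nw^2}$. By Cauchy–Schwarz, $\Pr[A]^2\le3e^{-3.5nw^2}$, so $\Pr[A]\le0.01$. Outside $A$ the right inequality holds, because $6\sqrt n<\sqrt b$.

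The algorithm therefore succeeds with probability at least $0.79$, which contradicts Theorem 2. ∎

## References

- [AGH+24] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- [BNS16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015. arXiv:1504.07553.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
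- [CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023. arXiv:2211.06387.
- [CN24] A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv, December 2024.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [GHKM23] B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS 2023. arXiv:2306.12549.
- [IKM25] V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT 2025. arXiv:2503.01766.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [KMR+23] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
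- [Kon24] A. Kontorovich. On the tensorization of the variational distance. arXiv, 2024.
- [NTY25] K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001.
- [QG26] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
- [RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
- [ZYE26] R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.

## A Matching Moments

*Proof of Lemma 6.* Rescale by $u=\sqrt k\,t$ and $\rho=\sqrt k\,r$. Let $\gamma$ be the standard Gaussian measure in $u$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Put $D=\lceil\rho^2/100\rceil\le\rho^2/50$ and $S=\{|u|\le\rho/2\}$. By (3), $\rho^2\ge C^2d$.

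We use two standard facts about polynomials $P$ of degree at most $D$ [Jan97]. Hypercontractivity gives $\|P\|_{L^4(\gamma)}^2\le3^D\|P\|^2$. Mehler's formula for the orthonormal Hermite polynomials gives $\sum_\nu2^{-|\nu|}H_\nu(u)^2=(4/3)^{d/2}e^{|u|^2/3}$. By Cauchy–Schwarz, the latter implies
$$P(u)^2\le2^D(4/3)^{d/2}e^{|u|^2/3}\|P\|^2.\tag{9}$$

**The error due to folding.** Let $g_y(u)=p_t(y)-p_{\psi(t)}(y)$. This vanishes for $|u|\le\rho$. For $|u|>\rho$, Lemma 4 and (3) give $|g_y(u)|\le p_0(y)e^{4B|t|}\le p_0(y)e^{|u|^2/16}$. By (2),
$$\|g_y\|\le p_0(y)\,2^{d/2}e^{-\rho^2/8}.\tag{10}$$

**Moving its moments into $S$.** For $\deg P\le D$, Cauchy–Schwarz, hypercontractivity and (2) give
$$\|P\mathbf 1_{S^c}\|^2\le2^{d/2}e^{-\rho^2/32}\,3^D\|P\|^2\le\tfrac12\|P\|^2 .$$
Thus $\langle P\mathbf 1_S,P\rangle\ge\frac12\|P\|^2$ on this finite-dimensional space. So there is a unique $P_y$ of degree at most $D$ such that $g_y-P_y\mathbf 1_S$ is orthogonal to all polynomials of degree at most $D$. It satisfies $\|P_y\|\le2\|g_y\|$. Define
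$$h_y=P_y\mathbf 1_S,\qquad\kappa_t(y)=p_{\psi(t)}(y)+h_y(u).$$
The coefficients of $P_y$ are fixed bounded linear functionals of $g_y$, and $\int g_y(u)\,dy=0$ for every $u$. Hence $\int\kappa_t(y)\,dy=1$.

**Property 1.** By (9) and (10),
$$|h_y(u)|\le2^{1+d+D/2}e^{\rho^2/24-\rho^2/8}p_0(y)\le e^{-\rho^2/15}p_0(y).$$
By Lemma 4 and (3), $p_0(y)\le e^{4Br}p_{\psi(t)}(y)\le e^{\rho^2/60}p_{\psi(t)}(y)$. This proves Property 1, and in particular $\kappa_t\ge0$.

**Property 2.** The density of $\sqrt k\,T$ relative to $\gamma$ is $\mathcal L(u)=\exp(\sqrt k\,\mu\cdot u-k|\mu|^2/2)$. Its Hermite component of degree $j$ has squared norm $(k|\mu|^2)^j/j!$. By (3),
$$\sum_{j>D}\frac{(kR^2)^j}{j!}\le\Big(\frac{ekR^2}D\Big)^D\le\Big(\frac{100eR^2}{r^2}\Big)^D\le(R/r)^D .$$
The function $g_y-h_y$ is orthogonal to all components of degree at most $D$. Using (10),
$$\big|\mathbb E[p_T(y)-\kappa_T(y)]\big|=|\langle g_y-h_y,\mathcal L\rangle|\le3\|g_y\|(R/r)^{D/2}\le p_0(y)(R/r)^{kr^2/200}.$$
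Integrating over $y$ bounds $\mathrm{TV}(\mathbb Ep_T,Q_\mu)$ by $(R/r)^{kr^2/200}$.

Finally, $T+\sigma G\sim N(\mu,I)$ for an independent standard Gaussian $G$. Restricting to the ball, conditionally on $T$, changes this law in TV distance by at most
$$\Pr[|T+\sigma G|>B]\le2^de^{-(B-R)^2/4}\le e^{-B^2/8}.$$
The triangle inequality completes the proof. ∎

## B Locating the Data

*Proof of Lemma 10.* We run two $(\varepsilon_0,\delta_0)$-DP subroutines on each coordinate, where $\delta_0=\delta/(4d)$ and $\varepsilon_0=\varepsilon/(C\sqrt{d\ln(2/\delta)})$. Each fails with probability at most $\delta_0$. Advanced composition gives $(\varepsilon,\delta)$-DP, and with probability at least $1-\delta$ no subroutine fails. We assume the latter event from now on. Let $v_1,\dots,v_n$ be the values in one coordinate.

**Finding a bin.** Partition $\mathbb R$ into bins $[j\ell,(j+1)\ell)$. The stability-based histogram [BNS16] estimates all bin counts to within $O(\ln(n/\delta_0)/\varepsilon_0)\le n/8$. If no estimate reaches $3n/8$, return $\bot$. Otherwise choose a bin $J$ whose estimate does. This bin contains at least $n/4$ values.

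If $\max_i|x_i-\bar x|\le\ell/2$, the values meet at most two bins. One of them contains at least $n/2$ values, so we do not return $\bot$. Hence any answer $\bot$ is valid.

**Finding a central point.** Round each value down and clamp it to the $\ell$ integers of $J$. Discard the $\lfloor n/4\rfloor$ smallest and the $\lfloor n/4\rfloor$ largest results. Replacing one record replaces at most one element of the remaining multiset. Apply Theorem 1 to that multiset, in random order, to get an interior point $c$.

At least $n/4$ clamped values are at least $c$. If $c$ is not the smallest integer of $J$, the corresponding original values are also at least $c$. If it is, then all the values in $J$ are at least $c$. In both cases, at least $n/4$ of the $v_i$ are at least $c$. Symmetrically, at least $n/4$ of them are less than $c+1$. Chebyshev's inequality gives
$$|c-\bar v|\le1+2\Big(\frac1n\sum_i(v_i-\bar v)^2\Big)^{1/2}.$$
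By the triangle inequality in $\mathbb R^d$, the vector of these $d$ answers is valid. The stated bound on $n$ covers the requirements of both subroutines. ∎
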